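# A SHORT PROOF OF THE REGRET BOUND FOR OPTIMIZER ROUTING ON ONE TRAJECTORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) bound the expected pseudo-regret of three rules that choose among optimizers during a single run on an unknown quadratic. Their proof combines self-normalized concentration, a perturbation analysis of mean and covariance recursions, and an induction over blocks of updates. We prove the same theorem from two short telescoping sums, using only the first two conditional moments of the noise. The main change is to follow the *fitted* value of the optimizer in use, which none of the three rules ever increases by switching. One argument then covers all three rules, including random excitation and an estimated noise covariance. The resulting constants are no larger than the original ones, and both the confidence parameter and the factor counting the routing decisions disappear.

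## 1 INTRODUCTION

A router that selects optimizers during training works with one trajectory. It sees a stochastic gradient, hands it to one of several update rules, and continues from the result. Anonymous (2027), whose paper we call *the source*, introduce three such routers: PE–Commit, PE–Post, and PE–RCR. Their main result, Theorem 1, shows that after $B$ steps the expected loss of each exceeds that of the best fixed optimizer by at most $\widetilde O(B^{-1/2})$.

The source measures progress by continuation values under the true model, whereas the routers minimize values under a fitted model. Every decision must therefore be translated from one model to the other. This takes a uniform perturbation bound on a confidence event, and it costs one error term per decision. We ask: *can the analysis stay with the values that the router actually minimizes?*

It can. In the fitted values a switch is free, and the model error enters only through one-step predictions. Contraction damps an error made $h$ steps before the end by $\rho^h$, so these errors form a geometric series. Their sum is linear in the parameter error. Since the theorem concerns an expectation, a mean-square bound on the fit completes the proof.

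**Contributions.**

1. **An elementary proof.** We derive Theorem 1 of the source, with its explicit constants and both extensions, from two lemmas proved in Appendix A. We invoke no result of the source and no concentration inequality.
2. **One bound for all decision schedules.** The argument applies to every router that never switches to a method with a worse fitted score. In particular, PE–RCR pays one estimation term instead of $O(\log B)$.

**Scope.** The model, assumptions, and three routers are those of the source. We do not revisit its examples, lower bounds, or experiments.

## 2 RELATED WORK

**Optimizer routing.** The only earlier proof of the theorem that we know is in Appendix A of the source (Lemmas 1–5, Theorems 2–4, and Corollary 4). Table 1 compares it with ours. We keep three of its observations and reprove them in a few lines: the states stay in a ball, a fixed continuation forgets its starting point, and a failed excitation check costs at most the range of the loss. Our expansion of the residuals in Appendix A.4 also follows the source.

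Table 1: What each proof uses.

| Task | Anonymous (2027) | This paper |
|---|---|---|
| Parameter error | self-normalized tail bound, union bound, failure event | expansion of a square |
| Effect of model error | perturbed mean and covariance recursions | one-step error, summed geometrically |
| Switching | block lemma for the true values | nonnegative gain, by definition |
| Three routers | three theorems | one argument |
| Unknown covariance | matrix Azuma inequality and a further perturbation | variance of a martingale |

**Switching among fixed policies.** With exact values, switching to a better continuation cannot hurt. This principle underlies rollout (Bertsekas et al., 1997), interruption of options (Sutton et al., 1998), and policy switching (Chang et al., 2004). Barreto et al. (2017, Theorem 1) allow a uniform error in the values and pay for it once per step of the effective horizon, much as the source pays once per decision.

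**Telescoping a fitted value.** Summing one-step errors along the real trajectory is the idea of the simulation and performance-difference lemmas (Kearns & Singh, 2002; Kakade & Langford, 2002). The versions closest to our Lemma 2 are those of Luo et al. (2019, Lemmas 4.1 and 4.3), who use a Lipschitz fitted value, and Vemula et al. (2023, Lemma 4.1), who use advantages in the fitted model. We adapt this known device to a terminal loss and to choices made after the noise is seen.

**Least squares with an adaptive design.** The recursion in our Lemma 1 goes back to Lai & Wei (1982), and its log-determinant estimate is standard (Abbasi-Yadkori et al., 2011). Chen et al. (2026) study the expectation of such self-normalized quantities and its link with online regression. The source instead uses the tail bounds of Abbasi-Yadkori et al. (2011) and Tropp (2012). Neither of our two techniques is new. Our contribution is the choice of potential that makes them sufficient for this theorem.

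## 3 THE ROUTING PROBLEM

**Protocol.** There are $K$ methods and $B$ steps. The state $z_q\in\mathbb R^p$ starts at a given $z_0$ and determines the iterate $x_q=Cz_q\in\mathbb R^d$. Put $\phi_q=(x_q^\top,1)^\top$. At step $q$, a policy observes $g_q$ and picks $i_q\in[K]$, where

$$f(x)=\tfrac12x^\top Hx+b^\top x,\qquad g_q=\Theta\phi_q+\xi_q,\qquad z_{q+1}=A_{i_q}z_q-D_{i_q}g_q. \tag{1}$$

The parameter $\Theta=[H\ b]$ is unknown, and $A_i,D_i,C$ are given. An additive constant in $f$ cancels from the regret, so we omit it. The filtration $\mathcal F_q$ records the history before $g_q$. Thus $z_q$ is $\mathcal F_q$-measurable, and $g_q,i_q$ are $\mathcal F_{q+1}$-measurable. Policies may be randomized.

**Benchmark.** If $Z^{(i)}$ is the trajectory from $z_0$ that always uses method $i$, then

$$J^\star=\min_i\mathbb E f(CZ_B^{(i)}),\qquad \mathrm{Reg}_B=\mathbb E f(x_B)-J^\star. \tag{2}$$

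We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm.

**Assumption 1** (as in the source)**.**

*(i) Noise.* Under every policy, including the fixed ones,
$$\mathbb E[\xi_q\mid\mathcal F_q]=0,\qquad \mathbb E[\xi_q\xi_q^\top\mid\mathcal F_q]=\Sigma,\qquad \|\xi_q\|\le W.$$
The coordinates of $\xi_q$ are conditionally $\sigma$-sub-Gaussian.

*(ii) Stability.* $\Theta$ lies in a known closed convex set $\mathfrak T$. Every $[H'\ b']\in\mathfrak T$ has $H'$ symmetric, $0\prec\mu I\preceq H'\preceq LI$, $\|b'\|\le G$, and $\|A_i-D_iH'C\|\le\rho<1$ for all $i$.

*(iii) Excitation.* A predictable calibration policy chooses the first $m$ methods, where $d+1\le m<B$. For a known $\kappa>0$, the event
$$\mathcal P=\Big\{\sum_{q<m}\phi_q\phi_q^\top\succeq\kappa mI\Big\}$$
has probability at least $1-\delta_{\rm PE}$. Almost-sure excitation is the case $\delta_{\rm PE}=0$.

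## 4 ROUTERS AND GUARANTEES

Let $R=B-m$. If $\mathcal P$ fails, a router spends the last $R$ steps on a fixed fallback method. Otherwise it acts on the following fit.

**Model fitting.** For $\lambda>0$, let

$$V_q=\lambda I+\sum_{t<q}\phi_t\phi_t^\top,\qquad \bar\Theta=\Big(\sum_{q<m}g_q\phi_q^\top\Big)V_m^{-1},\qquad \widehat\Theta=[\widehat H\ \widehat b]=\Pi_{\mathfrak T}(\bar\Theta), \tag{3}$$

where $\Pi_{\mathfrak T}$ is the Frobenius projection. If $\Sigma$ is known, set $\widehat\Sigma=\Sigma$. If not, set

$$\widehat\Sigma=\frac1m\sum_{q<m}\widehat\xi_q\widehat\xi_q^\top,\qquad \widehat\xi_q=g_q-\widehat\Theta\phi_q. \tag{4}$$

**Fitted values and scores.** Let $\widehat f(x)=\frac12x^\top\widehat Hx+\widehat b^\top x$ and $F_i=A_i-D_i\widehat HC$. The noiseless fitted update is $T_i(y)=F_iy-D_i\widehat b$. The fitted value of $h$ further steps of method $i$ is

$$\widehat J_{i,h}(y)=\widehat f\big(CT_i^h(y)\big)+\frac12\sum_{k<h}\operatorname{tr}(M_{i,k}\widehat\Sigma),\qquad M_{i,k}=(CF_i^kD_i)^\top\widehat H(CF_i^kD_i). \tag{5}$$

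This is Eq. (6) of the source with its recursions written out: the mean there is $T_i^h(y)$, and the covariance is $\sum_{k<h}F_i^kD_i\widehat\Sigma(F_i^kD_i)^\top$. Once $g_q$ is observed, method $i$ has the score

$$\widehat Q_q(i)=\widehat J_{i,B-q-1}(A_iz_q-D_ig_q). \tag{6}$$

**The three routers.** Ties are broken by a fixed rule.

- PE–Commit uses the minimizer of $\widehat J_{i,R}(z_m)$ for all remaining steps.
- PE–Post uses the minimizer of $\widehat Q_m(i)$ for all remaining steps.
- PE–RCR starts at $q=m$, uses the minimizer of $\widehat Q_q(i)$ for $\max\{1,\lfloor(B-q)/2\rfloor\}$ steps, and repeats. Let $N_R\ge1$ be its number of decisions.

By construction, each router uses exactly $B$ gradients and $B$ updates of one state. Our proof needs only one further property.

**Definition 1** (Monotone router)**.** Define the *incumbent* $j_q$ by $j_m=\arg\min_i\widehat J_{i,R}(z_m)$ and $j_{q+1}=i_q$ for $q\ge m$. A router is *monotone* if, on $\mathcal P$, its switching gains

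$$\Delta_q=\widehat Q_q(j_q)-\widehat Q_q(i_q),\qquad m\le q<B, \tag{7}$$

are all nonnegative.

At every step, each of the three routers either keeps the incumbent or minimizes the score. Hence all three are monotone. For PE–Post and PE–RCR, the index $j_m$ appears only in the analysis.

### 4.1 Main result

Let $c_C=\|C\|$, $c_D=\max_i\|D_i\|$, and $\zeta_0\ge\|z_0\|$. From the source we take the constants

$$\zeta=\zeta_0+\frac{c_D(G+W)}{1-\rho},\qquad X=c_C\zeta,\qquad \Phi=\sqrt{X^2+1},\qquad \Lambda=\tfrac12LX^2+GX,$$

$$\bar G=\sqrt{L^2+G^2},\qquad \Gamma_\Sigma=\frac{Lc_C^2c_D^2}{2(1-\rho^2)}.$$

We also put

$$a=(LX+G)c_C,\qquad \gamma=\frac{ac_D\Phi}{1-\rho}+\frac{X^2}2+X, \tag{8}$$

$$\tau=(d+1)\log\Big(1+\frac{m\Phi^2}{\lambda(d+1)}\Big),\qquad \bar e=\sqrt{\frac{\tau\operatorname{tr}\Sigma+\lambda d\bar G^2}{\lambda+\kappa m}}. \tag{9}$$

Finally, let $\bar s=0$ if $\Sigma$ is known, and $\bar s=W^2\sqrt{d/m}+2W\Phi\bar e+\Phi^2\bar e^2$ if Eq. (4) is used.

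**Theorem 1** (Expected pseudo-regret of monotone routers)**.** *Under Assumption 1, every monotone router satisfies*

$$\boxed{[\mathrm{Reg}_B]_+\le 2a\zeta\rho^{R}+2\gamma\bar e+2\Gamma_\Sigma\bar s+2\Lambda\delta_{\rm PE}.} \tag{10}$$

To state the original theorem, let $\bar X=X+c_Cc_DG/(1-\rho)$ and $\mathcal V=c_D^2\operatorname{tr}\Sigma/(1-\rho^2)$. In our notation, the remaining constants of the source (its Theorem 1 and Eqs. (11) and (43)–(45)) are

$$\begin{aligned}
\Psi_B(\delta)&=2a\zeta\rho^R+2\Lambda\delta,\\
e_m(\delta)&=\sqrt{\frac d{\lambda+\kappa m}}\Big(\sigma\sqrt{2\log(d/\delta)+\tau}+\sqrt\lambda\,\bar G\Big),\\
\Gamma&=\frac{(L\bar X+G)c_Cc_D(\bar X+1)}{1-\rho}+\frac{\bar X^2}2+\bar X+\Big(\frac{c_C^2}2+\frac{L\rho c_Dc_C^3}{1-\rho^2}\Big)\mathcal V.
\end{aligned} \tag{11}$$

**Corollary 1** (Theorem 1 of Anonymous, 2027)**.** *Let Assumption 1 hold and let $0<\delta<1$. If $\Sigma$ is known, then*

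$$[\mathrm{Reg}_B]_+\le\Psi_B(\delta)+2N\,\Gamma e_m(\delta)+2\Lambda\delta_{\rm PE}, \tag{12}$$

*with $N=1$ for PE–Commit and PE–Post, and $N=N_R$ for PE–RCR. If Eq. (4) is used, the same holds with $\Gamma e_m(\delta)$ replaced by $\Gamma e_m(\delta/2)+\Gamma_\Sigma e_\Sigma$ and $\mathcal V$ replaced by $c_D^2(W^2+e_\Sigma)/(1-\rho^2)$, where*

$$e_\Sigma=d\Big[W^2\sqrt{32\log(4d/\delta)/m}+2W\Phi e_m(\delta/2)+\Phi^2e_m(\delta/2)^2\Big].$$

**Discussion.** The corollary follows by comparing constants term by term, and it holds with $N=1$ for PE–RCR as well. For $m=\lfloor B/2\rfloor$, fixed $\kappa$, and $\delta_{\rm PE}=0$, the rate for PE–RCR improves from $O(B^{-1/2}\log^{3/2}B)$ to $O(B^{-1/2}\log^{1/2}B)$. The same bound holds for a router that decides at every step or at data-dependent times.

**Proof sketch.** We follow $\widehat J_{j_q,B-q}(z_q)$, the fitted value of the incumbent. The incumbent is known before $g_q$, so the conditional mean of its score is the mean of a quadratic in $\xi_q$. This mean differs from the current value by a geometrically damped model error, and a switch can only lower the score. Summing over $q$ bounds the router's loss from above. The same sum, with no switches, bounds the benchmark from below. It remains to average the model error. Appendix A gives the complete proof.

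## 5 LIMITATIONS AND CONCLUSION

Like the source, we need contractive affine updates, persistent excitation, and bounded noise with a fixed conditional covariance. We control the fit only in mean square. This suffices for the main theorem, but it does not reproduce the high-probability confidence bound that the source uses for its separate margin-transfer result. We do not claim that our constants are sharp, and the proof has not been machine-checked. Within this setting, two telescoping sums give the whole guarantee, and rerouting adds nothing to the bound.

## A FULL PROOFS

### A.1 Models and bounded states

A *model* is any pair $(\widehat\Theta,\widehat\Sigma)$ with $\widehat\Theta\in\mathfrak T$ and $\widehat\Sigma\succeq0$. Eqs. (5)–(6) make sense for every model. Its errors are

$$e=\|\widehat\Theta-\Theta\|_F,\qquad s=\|\widehat\Sigma-\Sigma\|_*,\qquad \varepsilon=\gamma e+\Gamma_\Sigma s.$$

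Let $\mathcal Z=\{z:\|z\|\le\zeta\}$. For $z\in\mathcal Z$, $[H'\ b']\in\mathfrak T$, and $\|\xi\|\le W$,

$$\|(A_i-D_iH'C)z-D_i(b'+\xi)\|\le\rho\zeta+c_D(G+W)\le\zeta.$$

So the true updates, with or without noise, and the maps $T_i$ all preserve $\mathcal Z$. Under every policy, therefore, $\|x_q\|\le X$, $\|\phi_q\|\le\Phi$, and $|f(x_q)|\le\Lambda$.

The map $T_i$ is $\rho$-Lipschitz, and $\|\nabla\widehat f(x)\|\le LX+G$ for $\|x\|\le X$. Since the trace terms in Eq. (5) do not depend on $y$,

$$|\widehat J_{i,h}(y)-\widehat J_{i,h}(y')|\le a\rho^h\|y-y'\|\qquad(y,y'\in\mathcal Z). \tag{13}$$

### A.2 Mean-square error of the fit

**Lemma 1** (Ridge error)**.** *The estimate in Eq. (3) satisfies $\mathbb E[e^2\mathbf 1_{\mathcal P}]\le\bar e^2$.*

*Proof.* Put $S_q=\sum_{t<q}\xi_t\phi_t^\top-\lambda\Theta$ and $Y_q=\operatorname{tr}(S_qV_q^{-1}S_q^\top)$. Then $\bar\Theta-\Theta=S_mV_m^{-1}$. Projection onto $\mathfrak T$ does not increase the distance to $\Theta$, so on $\mathcal P$,

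$$e^2\le\operatorname{tr}(S_mV_m^{-2}S_m^\top)\le Y_m/(\lambda+\kappa m).$$

The matrix $V_{q+1}\succeq V_q$ is $\mathcal F_q$-measurable. Let $w_q=\phi_q^\top V_{q+1}^{-1}\phi_q$ and expand $S_{q+1}=S_q+\xi_q\phi_q^\top$ in $Y_{q+1}$. The cross term has conditional mean zero, which leaves

$$\mathbb E[Y_{q+1}\mid\mathcal F_q]=\operatorname{tr}(S_qV_{q+1}^{-1}S_q^\top)+w_q\operatorname{tr}\Sigma\le Y_q+w_q\operatorname{tr}\Sigma.$$

From $V_q=V_{q+1}-\phi_q\phi_q^\top$ we get $\det V_q=(1-w_q)\det V_{q+1}$. Hence

$$\sum_{q<m}w_q\le-\sum_{q<m}\log(1-w_q)=\log\det(V_m/\lambda)\le\tau,$$

where the last step is the AM–GM inequality with $\operatorname{tr}V_m\le\lambda(d+1)+m\Phi^2$. Since $Y_0=\lambda\|\Theta\|_F^2\le\lambda d\bar G^2$, summing gives $\mathbb EY_m\le\lambda d\bar G^2+\tau\operatorname{tr}\Sigma$. The claim follows because $Y_m\ge0$. □

### A.3 Telescoping and pseudo-regret

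**Lemma 2** (Fitted value along a trajectory)**.** *Take any policy, any bounded $\mathcal F_m$-measurable model, and any $\mathcal F_m$-measurable index $j_m$. For $q\ge m$, set $j_{q+1}=i_q$ and define $\Delta_q$ by Eq. (7). Then*

$$\bigg|\,\mathbb E\Big[f(x_B)+\sum_{q=m}^{B-1}\Delta_q\,\Big|\,\mathcal F_m\Big]-\widehat J_{j_m,R}(z_m)\bigg|\le\varepsilon.$$

*Proof.* Let $U_q=\widehat J_{j_q,B-q}(z_q)$. Fix $m\le q<B$ and write $j=j_q$, $h=B-q-1$, and $u=A_jz_q-D_j\Theta\phi_q$. Since $U_{q+1}=\widehat Q_q(i_q)$,

$$U_{q+1}+\Delta_q=\widehat Q_q(j)=\widehat J_{j,h}(u-D_j\xi_q).$$

The model, $j$, and $u$ are $\mathcal F_q$-measurable, however $i_q$ depends on $\xi_q$. The right side is a quadratic in $\xi_q$ with Hessian $M_{j,h}$. Averaging it gives the first line below, and Eq. (5) gives the second:

$$\begin{aligned}
\mathbb E[U_{q+1}+\Delta_q\mid\mathcal F_q]&=\widehat J_{j,h}(u)+\tfrac12\operatorname{tr}(M_{j,h}\Sigma),\\
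U_q&=\widehat J_{j,h}(T_j(z_q))+\tfrac12\operatorname{tr}(M_{j,h}\widehat\Sigma).
\end{aligned}$$

The points $u$ and $T_j(z_q)$ lie in $\mathcal Z$ and differ by $D_j(\widehat\Theta-\Theta)\phi_q$, whose norm is at most $c_D\Phi e$. Also $\|M_{j,h}\|\le Lc_C^2c_D^2\rho^{2h}$. Subtracting the two lines and using Eq. (13),

$$\big|\mathbb E[U_{q+1}-U_q+\Delta_q\mid\mathcal F_q]\big|\le ac_D\Phi e\,\rho^h+\tfrac12Lc_C^2c_D^2s\,\rho^{2h}.$$

Condition on $\mathcal F_m$ and sum over $q$. The differences telescope to $U_B-U_m$, and the right sides add up to at most $ac_D\Phi e/(1-\rho)+\Gamma_\Sigma s$. Finally, $U_B=\widehat f(x_B)$ differs from $f(x_B)$ by at most $(X^2/2+X)e$. The total is $\varepsilon$. □

*Proof of Theorem 1.* Let $i^\star$ attain $J^\star$. Apply Lemma 2 to the policy that always uses $i^\star$, with $j_m=i^\star$ and an arbitrary deterministic model. All gains vanish, so $\mathbb E\widehat J_{i^\star,R}(Z_m^{(i^\star)})\le J^\star+\varepsilon$. By Eq. (13),

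$$\widehat J_{i^\star,R}(y)\le J^\star+\varepsilon+2a\zeta\rho^R\qquad\text{for every model and every }y\in\mathcal Z. \tag{14}$$

This statement is deterministic, so we may evaluate it at the router's own fit and at $y=z_m$.

Now apply Lemma 2 to the router. On $\mathcal P\in\mathcal F_m$, its gains are nonnegative and $j_m$ minimizes $\widehat J_{i,R}(z_m)$. Thus

$$\mathbb E[f(x_B)\mid\mathcal F_m]\le\widehat J_{j_m,R}(z_m)+\varepsilon\le\widehat J_{i^\star,R}(z_m)+\varepsilon\le J^\star+2a\zeta\rho^R+2\varepsilon.$$

Off $\mathcal P$, we have $f(x_B)-J^\star\le2\Lambda$. Taking expectations,

$$\mathrm{Reg}_B\le2a\zeta\rho^R+2\gamma\,\mathbb E[e\mathbf 1_{\mathcal P}]+2\Gamma_\Sigma\,\mathbb E[s\mathbf 1_{\mathcal P}]+2\Lambda\delta_{\rm PE}.$$

Lemma 1 and the Cauchy–Schwarz inequality give $\mathbb E[e\mathbf 1_{\mathcal P}]\le\bar e$. If $\Sigma$ is known, then $s=0$; otherwise Eq. (15) below applies. The bound is nonnegative, so it also holds for $[\mathrm{Reg}_B]_+$. □

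### A.4 Estimated noise covariance

In Eq. (4), $\|\widehat\xi_q-\xi_q\|\le\Phi e$. Expanding $\widehat\xi_q\widehat\xi_q^\top$ and using $\|vw^\top\|_*=\|v\|\|w\|$ and $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$, we obtain

$$s\le\frac{\sqrt d}m\Big\|\sum_{q<m}(\xi_q\xi_q^\top-\Sigma)\Big\|_F+2W\Phi e+\Phi^2e^2.$$

The summands are martingale differences, hence orthogonal in mean square. Each has expected squared Frobenius norm $\mathbb E\|\xi_q\|^4-\|\Sigma\|_F^2\le W^4$. The norm of their sum therefore has mean at most $W^2\sqrt m$. With Lemma 1,

$$\mathbb E[s\mathbf 1_{\mathcal P}]\le W^2\sqrt{d/m}+2W\Phi\bar e+\Phi^2\bar e^2=\bar s. \tag{15}$$

### A.5 Comparison with the original constants

*Proof of Corollary 1.* The three routers are monotone, so Eq. (10) holds for each. We compare its constants with Eq. (11).

- Since $X\le\bar X$ and $\Phi\le\bar X+1$, we have $\gamma\le\Gamma$ for any value $\mathcal V\ge0$.
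- Comparing second-order terms at $t=0$ in $\mathbb E\exp(t\xi_{q,k})\le\exp(\sigma^2t^2/2)$ gives $\Sigma_{kk}\le\sigma^2$. Thus $\operatorname{tr}\Sigma\le d\sigma^2$, and subadditivity of the square root gives $\bar e\le e_m(\delta)$ for every $0<\delta<1$.
- Since $\bar e\le e_m(\delta/2)$ and $32\log(4d/\delta)\ge1$, we have $\bar s\le e_\Sigma$.

As $N\ge1$ and $2\Lambda\delta\ge0$, Eq. (10) implies Eq. (12) and its estimated-covariance version. □
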